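# Empirical Bernstein Bounds for Leave-One-Out Races

Claude

*Autonomous unpublished manuscript*

## Abstract

Racing algorithms are often run on the leave-one-out losses of nearest neighbor rules, although their guarantees assume independent samples. We ask whether the empirical variance of these dependent losses still determines how well their average estimates the true risk. We prove that it does, for every rule based on $k$ neighbors and in any dimension, once the sample size is divided by a factor of order $k+\log(R/\overline\sigma)$. Here $R$ is the range of the losses and $\overline\sigma$ is their empirical standard deviation. Both parts of this factor are necessary, and no other estimator of the risk can avoid the logarithm. We also show that the uncorrected empirical Bernstein race can select the wrong number of neighbors with probability close to one half, and we give a corrected race with a bound on its sample complexity.

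## 1. Introduction

A race selects a model by evaluating all candidates on one example after another and dropping those that are provably worse than a competitor. Maron and Moore (1997) used races to speed up leave-one-out cross-validation of memory-based learners. Mnih et al. (2008) replaced Hoeffding's inequality in these races by the empirical Bernstein bound, so that losses with small variance lead to early decisions.

Their racing experiments choose $k$ for the $k$-nearest neighbor rule from leave-one-out losses. A footnote observes that these losses are dependent, so that the analysis does not cover the experiments, and reports that a hold-out set gave similar results. This suggests a question: *is there an empirical Bernstein bound for leave-one-out losses?*

The question has two readings. If the target is the full leave-one-out score, a race is sampling without replacement, and the usual bound applies. If the target is the true risk of the trained model, two difficulties arise. A single example can be a neighbor of all the others, so it can change every loss. For the same reason, the empirical variance need not be close to any deterministic value. We answer the question in this second sense.

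Section 2 sets up the problem and disposes of the first reading. Section 3 proves the new bound and matching lower bounds for its leading term. Section 4 applies these results to races, and Section 5 lists open questions.

## 2. Hold-Out Samples vs. Leave-One-Out Samples

Let $S=(Z_1,\dots,Z_n)$, $n\ge3$, be i.i.d. examples. Each example consists of an input, a label, and an independent uniform tie-breaking number. The neighbors of an example $z$ are ranked by an arbitrary measurable dissimilarity to $z$, with ties going to the smaller tie-breaking number.

Let $\ell(z;S)\in[0,R]$ be the loss on $z$ of a rule trained on $S$. The rule is *$k$-local* if $\ell(z;S)$ is a measurable function of $z$ and the list of its $k$ nearest neighbors in $S$ (all of $S$ if $|S|<k$). This covers nearest neighbor classification and regression with any bounded loss.

Write $S^{-i}$ for $S$ without $Z_i$. With $Z$ a fresh example, the leave-one-out losses and the true risk are
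$$X_i=\ell(Z_i;S^{-i}),\qquad \mu=\mathbb E[\ell(Z;S)\mid S].$$
Let $\overline X_t=\frac1t\sum_{i\le t}X_i$ and $\overline\sigma_t^2=\frac1t\sum_{i\le t}(X_i-\overline X_t)^2$.

If the $X_i$ were losses on a hold-out set, the empirical Bernstein bound (Audibert et al., 2007) would give $|\overline X_t-\mu|\le e_t$ with probability at least $1-3e^{-x}$, where
$$e_t=\overline\sigma_t\sqrt{\frac{2x}{t}}+\frac{3Rx}{t}.\tag{1}$$
For leave-one-out losses, the same radius is valid when the target is $\overline X_n$. Bounds of this kind are known (see Bardenet & Maillard, 2015). We include a proof to fix the constants.

**Lemma 1.** *Fix $t\le n$ and $x>0$. With probability at least $1-3e^{-x}$,*
$$|\overline X_t-\overline X_n|\le e_t\quad\text{and}\quad\overline\sigma_n\le\overline\sigma_t+2R\sqrt{x/t}.$$
*With probability at least $1-e^{-x}$, $\overline\sigma_t\le\overline\sigma_n+R\sqrt{x/(2t)}$.*

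*Proof.* Take $R=1$. Put $\sigma=\overline\sigma_n\le1/2$, $a=\sqrt{2x/t}$, $D=|\overline X_t-\overline X_n|$ and $Y_i=(X_i-\overline X_n)^2$.

Given the unordered sample, the losses appear in uniformly random order. Moment generating functions of sums drawn without replacement are at most those of sums drawn with replacement (Hoeffding, 1963, Theorem 4). We may therefore use Bernstein's inequality and the sub-Gaussian lower tail of nonnegative variables (Boucheron et al., 2013, Chapter 2). They give
$$D\le\sigma a+\frac{a^2}6,\qquad \overline Y_t\ge\sigma^2-\sigma a,\qquad \overline Y_t\le\sigma^2+\sigma a+\frac{a^2}6,$$
with failure probabilities at most $2e^{-x}$, $e^{-x}$ and $e^{-x}$.

Note that $\overline\sigma_t^2=\overline Y_t-D^2$. If $a\le1$, the first two inequalities give $D\le2a/3$ and $(\sigma-a/2)^2\le\overline\sigma_t^2+(5a/6)^2$. Hence $\sigma\le\overline\sigma_t+4a/3$, which also holds trivially for $a>1$. Substituting this into the bound on $D$ gives $D\le e_t$. The third inequality gives $\overline\sigma_t\le\sigma+a/2$. ∎

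It remains to control $\overline X_n-\mu$.

## 3. A Leave-One-Out Empirical Bernstein Bound

Rogers and Wagner (1978) showed that $\mathbb E(\overline X_n-\mu)^2=O(k/n)$ for $k$-local classifiers. Devroye and Wagner (1979) proved an exponential inequality that yields intervals of width $O((k/n)^{1/3})$, with a constant depending on the dimension. Celisse and Mary-Huard (2018) obtained sub-Gaussian bounds for the cross-validation score around its expectation, with constants exponential in the dimension. Bax et al. (2019) obtained dimension-free intervals of width
$$O\Big(\sqrt{(k+\log n)/n}\Big)$$
around a different estimator, built by inclusion and exclusion. None of these widths decreases with the variance of the losses, which is what an empirical Bernstein race relies on.

For $0\le\sigma\le R/2$, define
$$J(\sigma)=\log\min\{n,R^2/\sigma^2\},\qquad K(\sigma)=10k+3J(\sigma).$$
Note that $1\le J(\sigma)\le\log n$.

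**Theorem 1 (Leave-One-Out Empirical Bernstein Bound).** *For any $k$-local rule, any distribution and any $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every $\sigma\in[\overline\sigma_n,R/2]$, and in particular for $\sigma=\overline\sigma_n$,*
$$|\overline X_n-\mu|\le6\sigma\sqrt{\frac{K(\sigma)\,x}{n}}+\frac{3RK(\sigma)\,x}{n},\qquad x=\log\frac{10J(\sigma)^2}{\delta}.\tag{2}$$

Up to a constant, this is (1) with $n/K$ independent samples. For fixed $k$ and $\delta$, it moves from the rate $n^{-1/2}$ to nearly $n^{-1}$ as the observed variance decreases. It also applies to paired comparisons, because the difference of two $k$-local losses that use the same dissimilarity is $k$-local with range $2R$.

The proof uses a ghost sample (Vapnik & Chervonenkis, 1971) to write the error as a sum of random signs. The coefficient of each sign is computed from the other signs by a decision tree, which carries out a nearest neighbor search. We study such sums first.

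### 3.1. An Inequality for Decision Trees

Let $\xi_1,\dots,\xi_n$ be independent uniform signs. A decision tree reads signs adaptively, never reads a sign twice, and outputs a number. Call it *$b$-marked* if one of the two edges leaving each internal node is marked, and every path from the root contains at most $b$ marked edges. Such a tree can be arbitrarily deep.

**Lemma 2.** *Let $k,j\ge1$ and $K=10k+3j$. Suppose that each $u_i=u_i(\xi)\in[-1,1]$ is computed by a $3k$-marked tree $T_i$ that never reads $\xi_i$. For real $\lambda$, let*
$$F=\lambda\sum_i\xi_iu_i-\frac{\lambda^2}{2}\Big(K\sum_iu_i^2+3ne^{-j}\Big).$$
*Then $\mathbb Ee^F\le2$.*

The first step below uses the random ordering idea of Paturi et al. (1997). Related entropy bounds for shallow trees are due to Meir and Wigderson (2019) and Smal and Talebanfard (2018). The other two steps deal with deep trees. A long path is improbable, so we bet on it, and the winnings pay for the signs that it exposes.

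*Proof.* Let $I_i=I_i(\xi)$ be the set of indices read by $T_i$. For $W\subseteq\{1,\dots,n\}$, let $d_i^W=|I_i\setminus W|$ and
$$P_W=\exp\sum_{i\notin W}\Big(\lambda\xi_iu_i-\frac{\lambda^2}2(d_i^W+1)u_i^2\Big).$$

*Step 1: $\mathbb E[P_W\mid\xi_W]\le1$.* Fix $\xi_W$ and an ordering of the indices outside $W$. For $i\notin W$, let $w_i=(d_i^W+1)u_i$ if all of $I_i\setminus W$ precedes $i$, and let $w_i=0$ otherwise.

The value of $w_i$ is determined by the signs that precede $i$: run $T_i$, and output zero as soon as it requests a later sign. Since $\cosh y\le e^{y^2/2}$, successive conditioning shows that
$$\mathbb E\Big[\exp\sum_{i\notin W}\big(\lambda\xi_iw_i-\lambda^2w_i^2/2\big)\Bigm|\xi_W\Big]\le1.$$
Now fix $\xi$ and choose the ordering uniformly. Since $i\notin I_i$, the set $I_i\setminus W$ precedes $i$ with probability $1/(d_i^W+1)$. Thus $w_i$ averages to $u_i$, and $w_i^2$ averages to $(d_i^W+1)u_i^2$. Jensen's inequality gives the claim.

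*Step 2: betting on long paths.* Consider the nodes on the path of $T_i$ that read a sign outside $W$. Give each the factor $1/2$ if its marked edge is taken, and $3/2$ otherwise. Let $B_i^W$ be the product of these factors. Then
$$\mathbb E[B_i^W\mid\xi_W]=1,\qquad B_i^W\ge(3/2)^{d_i^W}27^{-k}.$$
Define, by downward induction on $|W|$,
$$G_W=\frac12P_W+\frac1{2n}\sum_{i:\,d_i^W\ge1}B_i^W\,G_{W\cup I_i}.\tag{3}$$

We claim that $\mathbb E[G_W\mid\xi_W]\le1$. Given $\xi_W$ and the leaf reached by $T_i$, the set $W\cup I_i$, the signs in it and $B_i^W$ are all fixed, while the other signs remain uniform. By induction, the $i$th summand in (3) has conditional expectation at most one. Together with Step 1, this proves the claim.

*Step 3: a pointwise bound.* Fix $\xi$. We show, again by downward induction, that
$$G_W\ge\tfrac12\exp\big(F-|W|/(2K)\big).\tag{4}$$
Write $d_i=d_i^W$ and $A=\sum_{i:\,d_i\ge1}e^{d_i/3}$.

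Suppose first that $A\ge2n\cdot27^k$. Since $K\ge13$, we have $\log(3/2)-1/(2K)\ge1/3$. By the induction hypothesis, the second term of (3) is at least
$$\tfrac12e^{F-|W|/(2K)}\cdot\frac{A}{2n\cdot27^k},$$
which gives (4).

Suppose instead that $A<2n\cdot27^k$. This includes the base case $W=\{1,\dots,n\}$. Using $y_+\le3e^{y/3-1}$ and $27e^{-10/3}<1$, we get
$$\sum_i(d_i+1-K)_+\le6e^{-2/3}\big(27e^{-10/3}\big)^kne^{-j}\le162e^{-4}ne^{-j}\le3ne^{-j}.$$
Since $(d_i+1)u_i^2\le Ku_i^2+(d_i+1-K)_+$, it follows that
$$\log P_W\ge F-\sum_{i\in W}\big(\lambda\xi_iu_i-K\lambda^2u_i^2/2\big)\ge F-\frac{|W|}{2K}.$$
Now the first term of (3) gives (4).

Taking $W=\emptyset$ yields $\mathbb Ee^F\le2\,\mathbb EG_\emptyset\le2$. ∎

### 3.2. Proof of Theorem 1

Take $R=1$. Fix an integer $j\ge1$ and a number $x\ge2$, and put
$$v=e^{-j},\qquad K=10k+3j,\qquad s=Kx/n.$$

*Neighbor searches are marked trees.* Draw $2n$ independent examples $Z_{i,\pm}$, and set $Z_i=Z_{i,\xi_i}$ and $Z_i'=Z_{i,-\xi_i}$. Condition on the $2n$ examples.

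To compute $\ell(z;S^{-i})$, visit the examples $Z_{l,\pm}$ with $l\ne i$ in order of closeness to $z$. On reaching $Z_{l,\eta}$, read $\xi_l$ unless it is already known, and mark the edge $\xi_l=\eta$. Stop when $k$ members of $S^{-i}$ have been found or the list ends.

Every marked edge finds a neighbor, so this is a $k$-marked tree that does not read $\xi_i$. Up to three such searches, run in sequence, form a $3k$-marked tree.

*The mean.* Let $X_i'=\ell(Z_i';S^{-i})$, $\mu_i=\mathbb E[X_i'\mid S]$ and $\tilde\mu=\frac1n\sum_i\mu_i$. For any $z$, at most $k$ single deletions change $\ell(z;S)$. Hence
$$\sum_i|\mu_i-\mu|\le k.\tag{5}$$
Apply Lemma 2 to $u_i=\ell(Z_{i,+};S^{-i})-\ell(Z_{i,-};S^{-i})$, for which $\xi_iu_i=X_i-X_i'$. Remove the conditioning and apply Jensen's inequality given $S$. With $V=\frac1n\sum_i\mathbb E[(X_i-X_i')^2\mid S]$, this gives
$$\mathbb E\exp\Big(n\lambda(\overline X_n-\tilde\mu)-\frac{n\lambda^2}2(KV+3v)\Big)\le2.\tag{6}$$

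*The variance.* We next bound the unobserved quantity $V$ in terms of $\overline\sigma_n^2$. Centering the losses at $\overline X_n$ would destroy locality. We therefore center them at a single loss and then average over its choice.

Fix an index $a$, and condition on $\xi_a$ as well as on the $2n$ examples. For $i\ne a$, let $C_i$ be the loss on $Z_a$ after both $Z_a$ and $Z_i$ are removed from $S$. Put
$$H_i=(X_i-C_i)^2,\qquad H_i'=(X_i'-C_i)^2.$$
Then $H_i'-H_i=\xi_iu_i$, where $u_i\in[-1,1]$ is computed by three searches that do not read $\xi_i$. Apply Lemma 2 to the remaining $n-1$ signs with $\lambda=1/K$. Since $(H_i'-H_i)^2\le H_i'+H_i$, we obtain
$$\mathbb E\exp\Big(\frac1{2K}\Big[\sum_{i\ne a}(H_i'-3H_i)-\frac{3nv}K\Big]\Big)\le2.\tag{7}$$

We have $C_i=X_a$ for all but at most $k$ indices $i\ne a$, and each summand lies in $[-3,1]$. Therefore
$$\sum_{i\ne a}(H_i'-3H_i)\ge\sum_{i=1}^n\big[(X_i'-X_a)^2-3(X_i-X_a)^2\big]-4k-1.$$
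Average the right side over $a$, using $\frac1n\sum_a(y-X_a)^2=(y-\overline X_n)^2+\overline\sigma_n^2$, and take its expectation given $S$. The result is $n(U-5\overline\sigma_n^2)-4k-1$, where
$$U=\frac1n\sum_i\mathbb E[(X_i'-\overline X_n)^2\mid S].$$
By Jensen's inequality, (7) is preserved when both averages are taken in the exponent. Markov's inequality then gives, with probability at least $1-2e^{-x}$,
$$U\le5\overline\sigma_n^2+\frac{3v}K+\frac{2Kx+4k+1}n.$$

Expanding the square in $V$ and using $\sum_i(X_i-\overline X_n)=0$ and (5), we get
$$V=\overline\sigma_n^2+U-\frac2n\sum_i(X_i-\overline X_n)(\mu_i-\mu)\le\overline\sigma_n^2+U+\frac{2k}n.$$
Since $6k+1\le K$, with probability at least $1-2e^{-x}$,
$$V\le6\overline\sigma_n^2+3v/K+3s.\tag{8}$$

*Combining the bounds.* Let $w=6.5v+3s$. If (8) holds and $\overline\sigma_n^2\le v$, then $KV+3v\le Kw$. Apply Markov's inequality to (6) with $\lambda=\pm\sqrt{2x/(nKw)}$, and use (5). Outside an event of probability at most $6e^{-x}$,
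$$\overline\sigma_n^2\le v\quad\Longrightarrow\quad|\overline X_n-\mu|\le\sqrt{13vs+6s^2}+k/n.\tag{9}$$
With $x=\log(10j^2/\delta)$, these failure probabilities sum over $j\ge1$ to less than $\delta$.

Suppose that (9) holds for all $j$. Given $\sigma\in[\overline\sigma_n,1/2]$, take $j=\lfloor J(\sigma)\rfloor$. Then $\overline\sigma_n^2\le v\le e\max\{\sigma^2,1/n\}$. Since $s\ge26/n$, we have $13vs\le36\sigma^2s+1.4s^2$. Also $k/n\le s/20$. The right side of (9) is therefore at most $6\sigma\sqrt s+3s$. As $j\le J(\sigma)$, this proves (2). ∎

### 3.3. Lower Bounds

The factor $K$ has two sources. A group of $k+1$ mutual neighbors can have identical losses. In addition, a region of mass about $J/n$ can be missed by the sample altogether. The second effect is familiar from missing mass estimation (Ben-Hamou et al., 2017).

**Theorem 2 (Both Terms Are Necessary).** *There are universal constants $c,C>0$ such that the following holds for binary classification on the real line with zero-one loss. Let $0<v\le1/4$, $0<\delta\le e^{-4}$ and $y=\log(1/\delta)$.*

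*(a) Suppose that $nv\ge Cy\log(1/v)$. For every estimator $\hat\mu(S)$ of the risk of the 1-nearest neighbor rule, there is a distribution under which, with probability at least $\delta$,*
$$\overline\sigma_n^2\le v\quad\text{and}\quad|\hat\mu-\mu|\ge c\sqrt{v\log(1/v)\,y/n}.$$

*(b) Suppose that $nv\ge Cky$. There are a $k$-local rule and a distribution under which, with probability at least $\delta$,*
$$\overline\sigma_n^2\le v\quad\text{and}\quad|\overline X_n-\mu|\ge c\sqrt{vky/n}.$$

A 1-local rule is also $k$-local. Hence, when both sample size conditions hold and $\delta\le1/\log(1/v)$, the bound (2) with $\sigma=\sqrt v$ is optimal over $k$-local rules up to a universal constant. Up to constants, the two conditions say that the first term of (2) dominates the second.

*Proof.* We use the following fact: a sum of $N\ge y$ independent uniform signs is at least $\sqrt{Ny}/8$ with probability at least $4\delta$. To see this, split the signs into $\lfloor y/4\rfloor$ nearly equal blocks. By the Paley–Zygmund inequality, each block sum is at least half the square root of the block size with probability at least $3/32$. Finally, $(3/32)^{y/4}\ge4e^{-y}$ for $y\ge4$.

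(a) Let $\theta=\log(4/v)$ and $L=\lfloor(n-1)/\theta\rfloor$. Let the input be uniform on $\{1,\dots,L\}$. Give each location a fixed label, chosen in advance by a fair coin.

Let $N_0$ and $N_1$ count the locations sampled zero times and exactly once. For large $C$ we have $n\ge3\theta(\theta+1)$, which implies $L\ge n/(2\theta)$ and $n/(L-1)\le\theta+1$. Therefore
$$\mathbb EN_1=n(1-1/L)^{n-1}\le\frac{nv}4,\qquad\mathbb EN_0\ge Le^{-n/(L-1)}\ge\frac{nv}{24\theta}.$$
The events that different locations are missed are negatively correlated, so $\operatorname{Var}N_0\le\mathbb EN_0$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$,
$$N_1\le nv\quad\text{and}\quad N_0\ge nv/(48\theta)\ge y.$$
Only an example that is alone at its location can have a nonzero leave-one-out loss. Thus $\overline\sigma_n^2\le\overline X_n\le v$ on this event.

Given $S$, the labels of the missed locations are independent fair bits, so $L\mu$ is binomial with parameters $N_0$ and $1/2$. The estimate $\hat\mu$ lies on one side of $N_0/(2L)$. With conditional probability at least $4\delta$, the risk lies on the other side at a distance of at least
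$$\frac{\sqrt{N_0y}}{16L}\ge\frac1{16}\sqrt{\frac{v\theta y}{48n}}.$$
The claim thus holds on average over the labelings, and hence for one of them.

(b) Let $L=\lfloor nv/(64k)\rfloor$. Give each of the locations $1,\dots,L$ mass $16k/n$, and let every example there have an independent fair label. Put the remaining mass at location $0$, with label $0$. The rule predicts the parity of the labels of the $k$ nearest neighbors if all $k$ share the location of the query, and predicts $0$ otherwise. Its risk does not depend on $S$.

Call a nonzero location *full* if it holds at least $k+1$ examples. By Chebyshev's inequality, each is full with probability at least $7/8$. By Markov's inequality, with probability at least $1/2$ there are $N\ge L/2\ge y$ full locations and at most $nv$ examples outside location $0$. On this event $\overline\sigma_n^2\le v$.

Condition on the inputs and tie-breaking numbers. The first $k+1$ examples at a full location all have the same loss, namely the parity of their labels. These parities and all other losses outside location $0$ are independent fair bits.

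Thus $n(\overline X_n-\mu)$ is a constant, plus $(k+1)/2$ times a sum of $N$ signs, plus an independent symmetric variable. With conditional probability at least $2\delta$, its absolute value is at least $k\sqrt{Ny}/16$. Since $N\ge nv/(256k)$, the claim follows. ∎

## 4. Racing Algorithms

Consider $M$ rules trained on $S$, where option $m$ is $k_m$-local and has true risk $\mu_m$. We add the index $m$ to the notation above.

In round $t\le n$, a leave-one-out race computes $X_{m,t}$ for every surviving option and forms an interval around $\overline X_{m,t}$. It discards an option whose interval lies strictly above that of another. The empirical Bernstein race of Mnih et al. (2008) uses intervals of level $\delta/(Mn)$, that is, the radius (1) with $x=\log(3Mn/\delta)$.

### 4.1. Analysis of the Uncorrected Race

The parity rule of Theorem 2 is artificial, but the race can also fail for ordinary majority votes.

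**Theorem 3 (Uncorrected Race).** *Fix $\delta\in(0,1/2)$ and let $k\sim\sqrt n$ be odd. There is a sequence of classification problems on the real line with the following properties as $n\to\infty$.*

*(i) With probability tending to one, the risk of the 1-nearest neighbor rule exceeds that of the $k$-nearest neighbor rule by at least $n^{-2/5}/5$.*

*(ii) With probability at least $1/2-\delta-o(1)$, the empirical Bernstein race between these two rules, run on leave-one-out losses, discards the $k$-nearest neighbor rule.*

The gap in (i) is much larger than $\sqrt{\log n/n}$. The same race on $n$ hold-out examples would therefore choose correctly with probability at least $1-\delta-o(1)$.

*Proof.* Let the input be uniform on $L=\lfloor n/(2k)\rfloor$ locations. At $\lceil n^{1/10}\rceil$ *special* locations the label is $1$ with probability $1/4$. Elsewhere it is a fair bit. With probability tending to one, every location holds between $k+1$ and $3k$ examples. Condition on inputs and tie-breaking numbers for which this is so.

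At a fair location, both rules have error probability $1/2$. With probability tending to one, the $k$-neighbor rule predicts $0$ at every special location, while the 1-neighbor rule predicts $1$ at a fraction $1/4+o(1)$ of them. Each such prediction adds $1/(2L)$ to the risk. The gap is therefore $(1/4+o(1))n^{-2/5}$, which proves (i).

For (ii), we examine $\overline X_n-1/2$ for a rule with $k'\in\{1,k\}$ neighbors. Call the first $k'+1$ examples at a fair location its *core*. The special locations contribute $O(n^{-2/5})$. At the fair locations, the losses outside the cores are independent fair bits and contribute $O_P(n^{-1/2})$. For $k'=1$, the cores contribute $O(L/n)=O(n^{-1/2})$.

For $k'=k$, let $\zeta$ be the number of errors in a core minus $(k+1)/2$. These variables are i.i.d. across the fair locations, have mean zero, and satisfy $|\zeta|\le(k+1)/2$. If the labels of a core split evenly, each member is outvoted by the others, and $\zeta=(k+1)/2$. An even split has probability of order $k^{-1/2}$, so $\operatorname{Var}\zeta=\Omega(k^{3/2})$.

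The sum of the $\zeta$'s thus has standard deviation $\Omega(n^{5/8})$, which is much larger than $k$. By Lindeberg's theorem, the standardized sum is asymptotically normal. Its contribution to $\overline X_n$ has scale $\Omega(n^{-3/8})$ and dominates all the others. Consequently, with probability tending to $1/2$, the leave-one-out score of the $k$-neighbor rule exceeds that of the 1-neighbor rule by more than $n^{-2/5}$.

In round $n$ the radii are $O(\sqrt{\log n/n})$, so on this event some option is discarded. By Lemma 1, with probability at least $1-\delta$ every interval contains the corresponding full leave-one-out score. When both events occur, the discarded option is the $k$-neighbor rule. ∎

### 4.2. Correcting the Race

We widen each interval by the bound of Theorem 1, evaluated at an upper confidence limit for $\overline\sigma_{m,n}$. Let $x=\log(11Mn/\delta)$, $K_m(\sigma)=10k_m+3J(\sigma)$, and
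$$\rho_m(\sigma)=6\sigma\sqrt{K_m(\sigma)x/n}+3RK_m(\sigma)x/n.$$
The new radius is
$$c_{m,t}=e_{m,t}+\rho_m(\tau_{m,t}),\qquad\tau_{m,t}=\min\Big\{\frac R2,\ \overline\sigma_{m,t}+2R\sqrt{x/t}\Big\}.\tag{10}$$

**Algorithm 1** Leave-one-out empirical Bernstein race

```
A ← {1, ..., M}
t ← 0
while |A| > 1 and t < n do
  t ← t + 1
  for each m in A do
    Obtain the leave-one-out loss X_{m,t}
    Compute c_{m,t} from (10)
  end for
  UB ← min over m in A of (X̄_{m,t} + c_{m,t})
  A ← {m in A : X̄_{m,t} − c_{m,t} ≤ UB}
end while
return A
```

Let $m^*$ be an option of least true risk. Write $\Delta_m=\mu_m-\mu_{m^*}$, $\sigma_m=\overline\sigma_{m,n}$, $\Sigma_m=\sigma_m+\sigma_{m^*}$ and $r_m=\rho_m(\sigma_m)$.

**Theorem 4 (Corrected Race).** *With probability at least $1-\delta$, Algorithm 1 discards no option of least true risk, and it discards every option with $\Delta_m\ge8(r_m+r_{m^*})$ within*
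$$n(m)=\left\lceil\frac{32\Sigma_m^2+500R\Delta_m}{\Delta_m^2}\log\frac{11Mn}\delta\right\rceil\le n$$
*rounds. In particular, every returned option satisfies $\Delta_m<8(r_m+r_{m^*})$.*

*Proof.* Take $R=1$. Apply Theorem 1 to each option at level $\delta/(2M)$, noting that $20\log^2n\le11n$. Apply Lemma 1 to every option and every $t\le n$. The total failure probability is at most $\delta/2+4Mne^{-x}<\delta$.

Outside the failure event, $\sigma_m\le\tau_{m,t}$, and hence $|\overline X_{m,t}-\mu_m|\le c_{m,t}$ for all $m$ and $t$. So no optimal option is discarded.

Lemma 1 also gives $\tau_{m,t}\le\sigma_m+3\sqrt{x/t}$ and $e_{m,t}\le\sigma_m\sqrt{2x/t}+4x/t$. Put $s=K_m(\sigma_m)x/n$. Since $K_m$ is nonincreasing and $18\sqrt{sx/t}\le3s+27x/t$,
$$c_{m,t}\le\sigma_m\sqrt{2x/t}+31x/t+2r_m.$$
Option $m$ is discarded once $2(c_{m,t}+c_{m^*,t})<\Delta_m$. When $\Delta_m\ge8(r_m+r_{m^*})$, it suffices that
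$$\Sigma_m\sqrt{2x/t}+62x/t<\Delta_m/4.$$
The first term is at most $\Delta_m/8+4\Sigma_m^2x/(t\Delta_m)$, so this holds at $t=n(m)$.

Finally, $K_m,K_{m^*}\ge13$, so the condition on $\Delta_m$ implies $\Delta_m\ge48\Sigma_m\sqrt{13x/n}$ and $\Delta_m\ge624x/n$. These give $n(m)\le n$. ∎

The number $n(m)$ has the same order as the bound of Mnih et al. (2008) for independent samples. The effect of dependence is to limit the gaps that the race is guaranteed to resolve. Moreover, the correction in (10) is negligible relative to $e_{m,t}$ as long as $t=o(n/(k_m+\log n))$. Up to that time, leave-one-out losses support asymptotically the same intervals as a hold-out set.

## 5. Conclusions and Future Work

Leave-one-out losses of local rules satisfy an empirical Bernstein bound with no assumptions on the geometry of the inputs. In the worst case, $n$ of them are worth about $n/(k+\log(R/\overline\sigma_n))$ independent losses. A race that ignores this can confidently return the wrong model, and a correction computed from the observed losses restores its guarantee.

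We have not optimized the constants or run experiments, and the correction will be conservative on moderate datasets when $k$ is large. Our lower bounds do not address the regime in which the range term of (2) dominates, or the factor $J^2$ inside its logarithm. Finally, the factor $k$ is optimal over all $k$-local rules. It would be useful to know how far it can be reduced for majority votes and local averages while keeping the dependence on the empirical variance.
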